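\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}\;}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oo}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\p}{\partial}
\newcommand{\md}{\mathrm{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\mdiv}{div}
\DeclareMathOperator{\mcurl}{curl}

\begin{document}
\title{The Limit of Shape Differentiability for Navier--Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.\;} A stationary Navier--Stokes flow is unique and depends smoothly on the domain as long as its energy number $\cR$, the largest ratio of production to dissipation of disturbance energy, is less than one. We show that this range cannot be enlarged in three dimensions, even if uniqueness is assumed on the given domain and on its deformations. First, in dimensions two and three, we prove that a flow with $\cR=1$, a single critical mode and a singular linearization is unique and obeys a cube-root analogue of Hadamard's formula. Second, we construct such a flow in a smooth body of revolution. For suitable data its material derivative does not exist, and for other data the formal minimax method returns a wrong derivative. Finally, for every odd $m\ge3$ and every $\delta>0$, we construct a smooth three-dimensional domain and a smooth force for which the no-slip problem has exactly one solution and $\cR<1+\delta$. Along every deformation field outside a hyperplane this solution remains unique for small $t$, while a tracking cost varies like $t^{1/m}$.\\[8pt]
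\textbf{Keywords.\;} shape optimization; material derivative; minimax formulation; energy stability; H\"older continuity; Navier--Stokes equations.\\[8pt]
\textbf{AMS subject classifications.\;} 35Q30, 49Q10, 49Q12, 76D55, 76E30.

\section{Introduction}

The subject of this paper is the dependence of a steady viscous flow on the shape of the region that it occupies. Gradient methods of design need this dependence to be differentiable. If the flow is unique, the cost is at least a well defined function of the shape, and one may hope that uniqueness alone gives differentiability, or some fixed H\"older modulus of continuity.

The positive theory is well developed. Under smallness conditions, Bello, Fern\'andez-Cara, Lemoine and Simon \cite{BFLS} differentiated the drag on Lipschitz domains, Garcke and Hecht \cite{GH} obtained material derivatives for rough designs, and Cohen, Schwab and Zech \cite{CSZ} proved holomorphic dependence on the shape; see \cite{MM} for a recent analyticity result with an elastic wall. The linearized equations are invertible for generic forces \cite{FT}, but this says nothing about a given unique flow.

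Gao, Ma and Zhuang \cite{GMZ} derived the shape gradient of the tracking cost from the Piola material derivative, and again, formally, from a minimax formulation. In the first approach they infer the invertibility of the linearization from existence and uniqueness of the flow. In the second they conjecture that the inf--sup can be differentiated although the Lagrangian is not convex; sufficient conditions for computations of this kind were later given by Sturm \cite{Sturm}. The gradient of \cite{GMZ} is correct in the large viscosity regime of their uniqueness theorem. We ask how far beyond that regime the two approaches can be taken.

The natural measure of a flow $y$ with viscosity $\alpha$ is its \emph{energy number}
\begin{equation}\label{R}
\cR(y):=\sup\Big\{-\int_\oo \md y\,w\cdot w\ :\ w\in H^1_0(\oo)^N,\ \mdiv w=0,\ \alpha\int_\oo|\md w|^2=1\Big\}.
\end{equation}
The inequality $\cR(y)<1$ is the classical energy criterion for stability and uniqueness \cite{Serrin}. It follows from the usual smallness conditions, and it makes the linearization coercive, so that the implicit function theorem applies. We prove three results on what happens when it fails. Domains and data are $C^\infty$, and uniqueness always refers to all weak solutions, of any size and without symmetry.
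\begin{itemize}
\item[(i)] Let $N=2$ or $3$. Suppose that $\cR(y)=1$, that the maximizer in \eqref{R} is unique up to sign, and that the linearization is singular. Then $y$ is the only flow. A deformation of size $t$ changes it by $O(|t|^{1/3})$, and the leading coefficient is the cube root of a boundary integral (Theorem \ref{thm:cube}).
\item[(ii)] This situation occurs in a body of revolution in $\R^3$ (Theorem \ref{thm:vessel}). For one choice of the data the exponent $1/3$ is attained. For another, the minimax formula yields the gradient zero for every adjoint state, although the inf--sup decreases at a nonzero linear rate (Theorem \ref{thm:fail}).
\item[(iii)] For every odd $m\ge3$ and $\delta>0$ there is a domain in $\R^3$, depending on $m$ and $\delta$, with a unique no-slip flow such that $\cR<1+\delta$. Along all deformation fields outside a hyperplane the flow stays unique for small $t$, and the cost varies like $t^{1/m}$ (Theorem \ref{thm:main}).
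\end{itemize}
Thus, among unique three-dimensional flows, smooth dependence holds for $\cR<1$, differentiability can fail at $\cR=1$, and no common H\"older exponent exists on any range $\cR<1+\delta$. We are not aware of earlier examples of the last two phenomena.

We use several known ideas. The swirl $r^{-3}e_\theta$, whose linearization is symmetric on axisymmetric fields, comes from Yudovich's example of non-uniqueness \cite{Yud}; see also \cite[Section IX.2]{Galdi}. To get \emph{uniqueness} at the bifurcation point we must also control all non-axisymmetric fields and make the critical eigenvalue simple. Coincidence of the energy and linear stability limits is known in infinite rotating layers \cite{Busse70,Wahl}. Our treatment of the non-axisymmetric fields begins with a quantitative form of Busse's theorem on plane Couette flow \cite{Busse72}, and the simplicity argument uses the relation between eigenvalue shifts and capacities, as in \cite{Courtois}. For (iii) we join many copies of the vessel through small openings. Small exponents are known to arise in networks of cubic cells \cite{RS}, and we tune our network by a duality argument like Cybenko's \cite{Cyb}.

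Section \ref{sec2} fixes the notation and states the problem. Section \ref{sec3} gives the sensitivity formula at a singular flow and proves (i). In Section \ref{sec4} we build the vessel and prove (ii). The last section contains the proof of (iii).

\section{Preliminaries and statement of the problem}\label{sec2}
\subsection{The velocity method and the Piola transform}

Throughout, $\oo\subset\R^N$, $N=2$ or $3$, is bounded and connected, with $C^\infty$ boundary $\G$ and outer normal $n$. A field $V\in C_c^\infty(\R^N)^N$ generates a flow $T_t$, and we set $\oo_t=T_t(\oo)$ and $V_n=V\cdot n$. We write $H=H(\oo)$ for the space of solenoidal fields in $H^1_0(\oo)^N$, extended by zero, with
\[
(u,w)=\int_\oo\md u:\md w,\qquad \|u\|^2=(u,u).
\]
The Piola transform $\Psi_tu=\big((\det\md T_t)^{-1}\md T_t\,u\big)\circ T_t^{-1}$ preserves solenoidal fields and maps $H(\oo)$ onto $H(\oo_t)$. If $u\in H$ is smooth up to $\G$, then $\p_nu$ is tangent to $\G$, and $u':=\p_t\Psi_tu|_{t=0}$ is solenoidal with
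\begin{equation}\label{uprime}
u'=-V_n\,\p_nu\quad\text{on }\G.
\end{equation}

We also need two extensions when $N=3$. Let $\tau$ be a smooth tangent field on $\G$, let $d$ be the signed distance to $\G$, negative in $\oo$, and let $A$ be a smooth extension of $\tau\times n$ supported near $\operatorname{supp}\tau$. The solenoidal fields $u_\tau=\mcurl(dA)$ and $b_\tau=\mcurl(d^2A/2)$ satisfy
\begin{equation}\label{ext}
u_\tau=\tau,\qquad b_\tau=0,\qquad \p_nb_\tau=\tau\qquad\text{on }\G.
\end{equation}

\subsection{Statement of the problem}

Let $f,g,y_d$ be smooth fields on $\R^N$ with $\mdiv g=0$. A \emph{state} on $\oo$ is a weak solution $y\in g+H$ of
\begin{equation}\label{NS}
-\alpha\Delta y+\md y\,y+\nabla p=f,\quad \mdiv y=0\quad\text{in }\oo,\qquad y=g\quad\text{on }\G,
\end{equation}
and its cost is $\frac12\int_\oo|y-y_d|^2$. We write $J(\oo)$ for the cost when the state is unique. The fields $f,g,y_d$ stay fixed when the domain moves. Dividing velocities by $\alpha$, and $p,f$ by $\alpha^2$, leaves $\cR$ unchanged, so we take $\alpha=1$ from now on.

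The flux of $g$ through each component of $\G$ is zero. Hence Hopf's lemma provides $g_0\in g+H$ with
\begin{equation}\label{hopf}
\Big|\int_\oo\md g_0\,w\cdot w\Big|\le\tfrac12\|w\|^2\qquad\text{for all }w\in H,
\end{equation}
and states exist and are smooth up to $\G$ \cite[Chapter IX]{Galdi}. For $u,w\in L^4(\oo)^N$ define $B(u,w)\in H$ by
\[
(B(u,w),\varphi)=-\frac12\int_\oo(\md\varphi\,u\cdot w+\md\varphi\,w\cdot u),\qquad\varphi\in H.
\]
Then $B$ is symmetric, $\|B(u,w)\|\le\|u\|_{L^4}\|w\|_{L^4}$, and
\begin{equation}\label{skew}
(B(w,w),w)=0,\qquad 2(B(w,z),w)=-(B(w,w),z)\qquad\text{for }w,z\in H.
\end{equation}
If $y$ is a state, then $y+w$ is a state exactly when $w\in H$ and
\[
F(w):=Lw+B(w,w)=0,\qquad L:=I+2B(y,\cdot).
\]
The linearization $L$ is a compact perturbation of the identity. Its quadratic form is
\[
Q(w):=(Lw,w)=\|w\|^2+\int_\oo\md y\,w\cdot w,
\]
so that $\cR(y)=1-\inf_{\|w\|=1}Q(w)$. By \eqref{skew}, $F(w)=0$ implies $Q(w)=0$.

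An \emph{adjoint state} is a field $v\in H$ with $(Lw,v)=\int_\oo(y-y_d)\cdot w$ for all $w\in H$. The formula of \cite{GMZ} is
\begin{equation}\label{GMZ}
\mathrm dJ(\oo;V)=\int_\G\Big[\frac12|y-y_d|^2+\p_n(y-g)\cdot\p_nv\Big]V_n.
\end{equation}
In the minimax approach it is proposed as the right derivative at $t=0$ of the inf--sup $j(t)$ of a Lagrangian on $\oo_t$. That Lagrangian is the cost plus the constraints \eqref{NS} paired with multipliers, so
\begin{equation}\label{j}
j(t)=\inf\Big\{\frac12\int_{\oo_t}|y_t-y_d|^2:\ y_t\text{ is a state on }\oo_t\Big\}.
\end{equation}

To transport the problem to $\oo$, put $u=g+\Psi_t(y-g+w)$ and define $\cF(t,w)\in H$ by
\[
(\cF(t,w),\varphi)=\int_{\oo_t}\big[\md u:\md\Psi_t\varphi+(\md u\,u-f)\cdot\Psi_t\varphi\big].
\]
The states on $\oo_t$ correspond to the zeros of $\cF(t,\cdot)$. A change of variables shows that $\cF$ is a quadratic polynomial in $w$ with coefficients smooth in $t$, and $\cF(0,\cdot)=F$.

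\begin{lemma}\label{lem:compact}
If $y$ is the only state on $\oo$, then $\sup\{\|w\|:\cF(t,w)=0\}\to0$ as $t\to0$.
\end{lemma}
\begin{proof}
The field $g+\Psi_t(g_0-g)$ satisfies \eqref{hopf} on $\oo_t$ with the constant $\frac12+O(t)$. Testing the equation with the difference between a state and this field, we find that the zeros of $\cF(t,\cdot)$ are bounded uniformly for small $t$. They therefore satisfy $F(w)=O(t)$. Since $F-I$ maps weakly convergent sequences to strongly convergent ones, they accumulate in norm at zeros of $F$, and the only such zero is $0$.
\end{proof}

\section{State sensitivity at a singular flow}\label{sec3}
\subsection{A fractional Hadamard formula}

We say that a state has \emph{order} $m\ge2$ if $\ker L=\R\phi$ and $\ker L^*=\R\psi$ with $\phi,\psi\ne0$, and there is a smooth curve $w(s)=s\phi+O(s^2)$ in $H$ such that
\begin{equation}\label{order}
F(w(s))=s^m\omega+O(|s|^{m+1}),\qquad\beta:=(\omega,\psi)\ne0 .
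\end{equation}
The fields $\phi$ and $\psi$ are smooth up to $\G$. Odd roots below are real roots.

\begin{lemma}\label{lem:root}
Let $y$ be the only state on $\oo$, and let it have odd order $m$. Set
\[
\ell(V):=\int_\G\p_n(y-g)\cdot\p_n\psi\;V_n .
\]
Then, as $t\to0$, all states $y_t$ on $\oo_t$ satisfy
\begin{equation}\label{root}
\Psi_t^{-1}y_t-y=\big(t\,\ell(V)/\beta\big)^{1/m}\phi+o(|t|^{1/m})\quad\text{in }H^1(\oo)^N.
\end{equation}
If $\ell(V)\neq0$, then $\oo_t$ has exactly one state for small $|t|$, and
\begin{equation}\label{rootJ}
J(\oo_t)-J(\oo)=\big(t\,\ell(V)/\beta\big)^{1/m}\int_\oo(y-y_d)\cdot\phi+o(|t|^{1/m}).
\end{equation}
\end{lemma}
\begin{proof}
We first compute $(\p_t\cF(0,0),\psi)$. Put $u_t=g+\Psi_t(y-g)$ and $u'=\p_tu_t|_{t=0}$, and extend the pressure $p$ smoothly. Then
\[
(\cF(t,0),\psi)=\int_{\oo_t}(-\Delta u_t+\md u_t\,u_t+\nabla p-f)\cdot\Psi_t\psi ,
\]
and the bracket vanishes on $\overline\oo$ at $t=0$. Green's formula, the equation $L^*\psi=0$ and \eqref{uprime} give
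\[
(\p_t\cF(0,0),\psi)=\int_\oo(-\Delta u'+\md u'\,y+\md y\,u')\cdot\psi=\int_\G u'\cdot\p_n\psi=-\ell(V).
\]
The adjoint pressure drops out because $u'$ is solenoidal and tangent to $\G$.

By the implicit function theorem, the small solutions of $\cF(t,w)\in\R\psi$ are $w=s\phi+W(t,s)$, where $W\perp\phi$ is smooth and $W=O(|t|+s^2)$. By Lemma \ref{lem:compact}, all states on $\oo_t$ come from the zeros of
\begin{equation}\label{h}
h(t,s):=(\cF(t,s\phi+W(t,s)),\psi),
\end{equation}
and for them $s\to0$ as $t\to0$. After a change of parameter $s\mapsto s+O(s^2)$, the curve in \eqref{order} has $w(s)-s\phi\perp\phi$. It then differs from $s\phi+W(0,s)$ by $O(|s|^m)$. As $L^*\psi=0$, this difference changes $(F,\psi)$ only by $O(|s|^{m+1})$. Hence
\[
h(t,s)=\beta s^m-\ell(V)t+O(|s|^{m+1}+|ts|+t^2).
\]
The zeros satisfy $\beta s^m=t\,\ell(V)+o(t)$, which proves \eqref{root}. If $\ell(V)\ne0$, they form a smooth graph $t=\beta s^m/\ell(V)+O(|s|^{m+1})$. This graph is strictly monotone near $0$ since $m$ is odd. So the state is unique, and \eqref{rootJ} follows from \eqref{root}.
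\end{proof}

\subsection{The energy limit}

\begin{theorem}\label{thm:cube}
Let $N=2$ or $3$, and let $y$ be a state with $\cR(y)=1$ such that $\{Q=0\}=\R\phi$, $\|\phi\|=1$. Then either $L$ is invertible, or $L\phi=L^*\phi=0$. In the second case:
\begin{itemize}
\item[(i)] $B(\phi,\phi)\ne0$, and $y$ is the only state on $\oo$;
\item[(ii)] $y$ has order $3$, with $\psi=\phi$ and $\beta=Q(\zeta)>0$, where $\zeta\perp\phi$ solves $L\zeta=B(\phi,\phi)$;
\item[(iii)] all states $y_t$ on $\oo_t$ satisfy
\[
\Psi_t^{-1}y_t-y=\Big(\frac t\beta\int_\G\p_n(y-g)\cdot\p_n\phi\;V_n\Big)^{1/3}\phi+o(|t|^{1/3}).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Since $Q\ge0=Q(\phi)$, we have $(L+L^*)\phi=0$. The kernels of $L$ and $L^*$ lie in $\{Q=0\}$, and the alternative follows. Assume that $L\phi=0$.

Suppose that $B(\phi,\phi)=0$. Then \eqref{skew} with $z=y-g_0$ gives $(B(y,\phi),\phi)=(B(g_0,\phi),\phi)$. So $Q(\phi)\ge\frac12$ by \eqref{hopf}, which is false. Now if $F(w)=0$, then $Q(w)=0$, hence $w=s\phi$ and $s^2B(\phi,\phi)=0$. This proves (i).

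By \eqref{skew}, $B(\phi,\phi)\perp\ker L^*$, so $\zeta$ exists and is nonzero. We have
\[
F(s\phi-s^2\zeta)=-2s^3B(\phi,\zeta)+s^4B(\zeta,\zeta),
\]
and, again by \eqref{skew},
\begin{equation}\label{beta}
-2(B(\phi,\zeta),\phi)=(B(\phi,\phi),\zeta)=Q(\zeta)>0 .
\end{equation}
This proves (ii), and (iii) follows from Lemma \ref{lem:root}.
\end{proof}

We call a state \emph{critical} if it falls under the second case of Theorem \ref{thm:cube}.

\begin{rem}\label{rem:loj}\rm
Every unique state obeys a H\"older estimate with some exponent. Indeed, $F$ is analytic and Fredholm with an isolated zero. \L ojasiewicz's inequality, applied to its finite dimensional reduction, gives $\|w\|^k\le C\|F(w)\|$ near $0$ for some $k$. The zeros of $\cF(t,\cdot)$ satisfy $F(w)=O(t)$, so they are $O(|t|^{1/k})$. Section \ref{sec5} shows that $k$ cannot be bounded.
\end{rem}

\section{A vessel at the energy limit}\label{sec4}

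A critical state requires the skew part of $L$ to annihilate the ground state of its symmetric part, so its existence is not evident. We use cylindrical coordinates $(r,\theta,z)$ in $\R^3$.

\begin{theorem}\label{thm:vessel}
There exist a smooth bounded connected body of revolution $\oo$, away from the axis, and a solenoidal $Y\in C_c^\infty(\R^3)^3$, equal to a constant multiple of $r^{-3}e_\theta$ near $\overline\oo$, with the following properties.
\begin{itemize}
\item[(i)] $Y$ is a critical state for $f=-\Delta Y+\md Y\,Y$ and every solenoidal $g$ with $g=Y$ on $\G$. Its mode $\phi$ is axisymmetric.
\item[(ii)] There is $x_*\in\G$ such that $\p_n\phi(x_*)\ne0$ and the tangent plane at $x_*$ meets $\overline\oo$ only at $x_*$.
\end{itemize}
\end{theorem}

\subsection{The energy problem in an annular cylinder}

Let $\mathcal C=\{|r-R|<\frac12\}$, and put $P(w)=2\int(R/r)^4w_rw_\theta$.

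\begin{lemma}\label{lem:cyl}
For large $R$ there is $\Lambda_*\ge1/43$ such that the solenoidal fields in $C_c^\infty(\mathcal C)^3$ have the following properties.
\begin{itemize}
\item[(i)] $P(w)\le\Lambda_*\|w\|^2$ whenever $w_r,w_\theta,w_z$ have zero mean in $\theta$.
\item[(ii)] $P(w)>\Lambda_*\|w\|^2$ for some axisymmetric $w$.
\item[(iii)] $\|v\|^2\ge28\int(R/r)^4|v|^2$ whenever $v$ is axisymmetric and $v_\theta=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\kappa=1/R$, $x=r-R\in(-\frac12,\frac12)$ and $\varrho=1+\kappa x$. For a mode with cylindrical components $w(x)e^{i(lR\theta+kz)}$, dissipation and production are, up to a common factor,
\begin{gather*}
E=\int\Big[|w'|^2+k^2|w|^2+\frac{|ilw_r-\kappa w_\theta|^2+|ilw_\theta+\kappa w_r|^2+l^2|w_z|^2}{\varrho^2}\Big]\varrho\,\mathrm dx,\\
P=2\operatorname{Re}\int\varrho^{-3}w_r\overline{w_\theta}\,\mathrm dx .
\end{gather*}
The constraint is $(\varrho w_r)'+ilw_\theta+ik\varrho w_z=0$. For real $l,k$ and $|\kappa|\le1$, let $\Lambda(l,k,\kappa)$ be the supremum of $P/E$ over $H^1_0$ under this constraint. By weak compactness $\Lambda$ is upper semicontinuous. It tends to $0$ as $l^2+k^2\to\infty$, uniformly in $\kappa$, and $\Lambda(0,0,\kappa)=0$. Put $\Lambda_0=\max_k\Lambda(0,k,0)$. In this proof $|\cdot|_2$ is the norm of $L^2(-\frac12,\frac12)$.

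\emph{Step 1: the case $\kappa=0$.} Write $(l,k)=a(\sin\gamma,\cos\gamma)$ with $a>0$. The constrained fields are parametrized by $W=w_r\in H^2_0$ and $U=w_\theta\cos\gamma-w_z\sin\gamma\in H^1_0$. We have $E=E_1(W)+E_2(U)$, where
\begin{gather*}
E_1(W)=a^{-2}|W''|_2^2+2|W'|_2^2+a^2|W|_2^2,\qquad E_2(U)=|U'|_2^2+a^2|U|_2^2,\\
P=2\cos\gamma\operatorname{Re}\int W\overline U+2a^{-1}\sin\gamma\operatorname{Re}\int iW'\overline W .
\end{gather*}
In particular $|\int W\overline U|^2\le\Lambda_0^2E_1(W)E_2(U)$. For $a=\pi$, $W=\cos^2\pi x$ and $U=\cos\pi x$ we find $E_1=27\pi^2/8$, $E_2=\pi^2$ and $\int WU=4/(3\pi)$. Thus
\begin{equation}\label{43}
\Lambda_0^{-2}\le243\pi^6/128<43^2 .
\end{equation}
Wirtinger's inequality gives $|W''|_2\ge2\pi|W'|_2$. Every $U\in H^1_0$ satisfies $|U'|_2\ge\pi|U|_2$, and $\pi$ can be replaced by $2\pi$ if $U\perp\cos\pi x$. Let the subscripts $e,o$ denote even and odd parts, put $E_e=E_1(W_e)$ and $E_o=E_1(W_o)$, and write $a^2=4\pi^2\sigma$. Then
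\[
E_e\ge(\sigma^{-1}+2)|W_e'|_2^2,\qquad E_o\ge4\pi^2\frac{(1+\sigma)^2}{\sigma}|W_o|_2^2,\qquad E_2(U_o)\ge4\pi^2(1+\sigma)|U_o|_2^2 .
\]
Since $(1+\sigma)^3/\sigma\ge27/4$ and $(1+\sigma)^2(\sigma^{-1}+2)\ge8$, we obtain
\[
\Big|\int W_o\overline{U_o}\Big|^2\le\frac{E_oE_2(U_o)}{108\pi^4},\qquad
\frac1{a^2}\Big|\int W'\overline W\Big|^2\le\frac4{a^2}|W_e'|_2^2|W_o|_2^2\le\frac{E_eE_o}{32\pi^4}.
\]
Let $0<\lambda\le43$, so that $\lambda^2/(108\pi^4)<\frac15$ and $\lambda^2/(32\pi^4)<\frac35$. Completing the squares in $U_e$ and $U_o$, and then in $W_o$, gives
\begin{align*}
E-\lambda P&\ge(1-\lambda^2\Lambda_0^2\cos^2\gamma)E_e+\tfrac45E_o-2|\sin\gamma|\big(\tfrac35E_eE_o\big)^{1/2}\\
&\ge\big(1-\lambda^2\Lambda_0^2\cos^2\gamma-\tfrac34\sin^2\gamma\big)E_e .
\end{align*}
The last bracket is nonnegative if $\lambda^2\Lambda_0^2\le1+\frac14\sin^2\gamma$. Hence
\begin{equation}\label{busse}
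\Lambda(l,k,0)\le\max\Big\{\frac1{43},\ \Lambda_0\Big(1+\frac{l^2}{4(l^2+k^2)}\Big)^{-1/2}\Big\}.
\end{equation}
So $\Lambda(\cdot,\cdot,0)$ attains its maximum $\Lambda_0$ only on a compact set $Z$ of points $(0,k)$ with $k\ne0$.

At these points the top eigenvalue is simple. Indeed,
\[
E_1(W)\ge\pi^2(\sigma^{-1}+2+4\sigma)|W|_2^2\ge6\pi^2|W|_2^2,
\]
so on the hyperplane $U\perp\cos\pi x$ we have $P/E\le(24\pi^4)^{-1/2}<1/43$.

\emph{Step 2: small $\kappa$.} Near $Z\times\{0\}$ we eliminate $w_z$ by the constraint. Then $E$ and $P$ are Hermitian forms on the fixed space $H^2_0\times H^1_0$, smooth in $(l,k,\kappa)$, with $E$ coercive and $P$ compact. By simplicity, $\Lambda$ is smooth there. It is even in $l$, by the substitution $w\mapsto(\overline{w_r},\overline{w_\theta},-\overline{w_z})$. Moreover $\p_l^2\Lambda<0$ on $Z\times\{0\}$ by \eqref{43} and \eqref{busse}. Hence there are $c>0$ and a neighbourhood of $Z$ in which, for small $\kappa$,
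\[
\Lambda(l,k,\kappa)\le\Lambda(0,k,\kappa)-cl^2 .
\]
Outside this neighbourhood, upper semicontinuity gives $\Lambda\le\Lambda_0-c'$ for small $\kappa$, with $c'>0$. On $Z$ we have $\Lambda\to\Lambda_0$ as $\kappa\to0$. Therefore, for small $\kappa>0$,
\[
\Lambda_*:=\max\Big\{\frac1{43},\ \sup_{|l|\ge\kappa,\ k\in\R}\Lambda(l,k,\kappa)\Big\}<\sup_{k\ne0}\Lambda(0,k,\kappa).
\]
Non-axisymmetric modes have $|l|\ge\kappa$, so (i) follows from Plancherel's theorem. For (ii), take the real part of an axisymmetric mode with $P/E>\Lambda_*$, cut off its stream function and its swirl on a long interval in $z$, and approximate by test fields.

\emph{Step 3: proof of (iii).} For $W\in H^2_0$ the inequalities of Step 1 give
\[
|W''|_2^2+2k^2|W'|_2^2+k^4|W|_2^2-3\pi^2\big(|W'|_2^2+k^2|W|_2^2\big)\ge(\pi^4-\pi^2k^2+k^4)|W|_2^2\ge0.
\]
So planar solenoidal test fields in the strip satisfy $\int|\nabla u|^2\ge3\pi^2\int|u|^2$. We apply this to $u=\varrho\,(v_r,v_z)$. Since $\varrho\to1$ in $C^1$ as $R\to\infty$ and $3\pi^2>28$, we get (iii).
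\end{proof}

\subsection{A bounded vessel with a simple critical mode}

Fix $R$ as in Lemma \ref{lem:cyl}. For a smooth bounded domain $S$ in the meridian strip $\{|r-R|<\frac12\}$, let $\oo(S)$ be its body of revolution. Let $\Lambda(S)$ be the maximum of $P(w)/\|w\|^2$ on $H(\oo(S))$, and let $K(S)$ be the corresponding eigenspace. Both forms split over the axisymmetric part of $w$ and its complement. So $K(S)$ consists of axisymmetric fields whenever $\Lambda(S)>\Lambda_*$.

For the field
\begin{equation}\label{Y}
Y=\frac{R^4}{2\Lambda(S)}\,r^{-3}e_\theta
\end{equation}
we have $Q=\|\cdot\|^2-P/\Lambda(S)$. Thus $\cR(Y)=1$ and $\{Q=0\}=K(S)$. Let $Q_t$ be the same form on $\oo(S)_t$. For $\phi\in K(S)$, the transport theorem, the eigenvalue equation and \eqref{uprime} give
\begin{equation}\label{had}
\frac{\mathrm d}{\mathrm dt}Q_t(\Psi_t\phi)\Big|_{t=0}=\int_\G|\p_n\phi|^2V_n+2\int_\G\p_n\phi\cdot\phi'=-\int_\G|\p_n\phi|^2V_n .
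\end{equation}
For the dilation $T_t(x)=e^tx$ we have $Q_t(\Psi_t\phi)=(e^{-3t}-e^{-5t})\|\phi\|^2$. Hence $\p_n\phi\not\equiv0$ on $\G$ if $\phi\neq0$.

Let $S_0=\{4(r-R)^2+z^2/z_0^2<1\}$, with $z_0$ so large that $\Lambda(S_0)>\Lambda_*$, and let $\G_0=\p\oo(S_0)$. We call $S$ \emph{admissible} if
\begin{itemize}
\item it is obtained from $S_0$ by removing finitely many disjoint closed discs contained in $S_0$;
\item $\Lambda(S)>\Lambda_*$;
\item $\p_n\phi\not\equiv0$ on $\G_0$ for every nonzero $\phi\in K(S)$.
\end{itemize}
We have just seen that $S_0$ is admissible.

\begin{lemma}\label{lem:simple}
There is an admissible $S$ with $\dim K(S)=1$.
\end{lemma}
\begin{proof}
Take an admissible $S$ for which $K=K(S)$ has least dimension, and suppose that $\dim K\ge2$. Fix $x_0\in S$, with radial coordinate $r_0$. Let $S_\e$ be $S$ without the closed disc of radius $\e$ about $x_0$. We work with axisymmetric fields, written as $\phi=v+ue_\theta$ with $v_\theta=0$.

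\emph{Step 1: the capacity of a thin ring.} Let $\phi\in H(\oo(S))$ be smooth and axisymmetric, and let $\rho$ be its component orthogonal to $H(\oo(S_\e))$. It is the element of least norm that equals $\phi$ on the removed ring. With $\delta_\e=4\pi^2r_0/|\log\e|$ we claim that
\begin{equation}\label{cap}
(u^2+|v|^2)(x_0)-o(1)\le\|\rho\|^2/\delta_\e\le(u^2+2|v|^2)(x_0)+o(1).
\end{equation}
The lower bound follows from the Cauchy--Schwarz inequality along the rays from $x_0$, applied to the three cylindrical components of $\rho$.

For the upper bound let $\xi=(r,z)-x_0$. Near $x_0$ write $v=r^{-1}\nabla^\perp\sigma$, where $\sigma=b\cdot\xi+O(|\xi|^2)$ and $|b|=r_0|v(x_0)|$. Put $\chi=X(\log|\xi|/\log\e)$, where $X$ is smooth, vanishes near $(-\infty,0]$ and equals $1$ on $[1,\infty)$. We compare $\rho$ with $r^{-1}\nabla^\perp(\chi\sigma)+\chi ue_\theta$. In the plane,
\begin{gather*}
\int|\nabla\chi|^2=\frac{2\pi}{|\log\e|}\int X'^2,\\
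\int|\nabla^2(\chi\,b\cdot\xi)|^2=\int|2b\cdot\nabla\chi+(b\cdot\xi)\Delta\chi|^2=2|b|^2\int|\nabla\chi|^2+O(|\log\e|^{-2}).
\end{gather*}
The support of $\chi$ shrinks like a power of $\e$, so all other terms are $o(\delta_\e)$. Since $\int X'^2$ can be taken arbitrarily close to $1$, \eqref{cap} follows.

\emph{Step 2: all modes have the same capacity.} By \eqref{cap}, the axisymmetric fields that vanish near the circle generated by $x_0$ are dense among all axisymmetric fields. So $\Delta_\e:=\Lambda(S)-\Lambda(S_\e)\to0$. Write $\phi_\e\in K(S_\e)$ as $\phi+e$ with $\phi\in K$ and $e\perp K$. The spectral gap below $\Lambda(S)$ gives
\begin{equation}\label{gap}
\|e\|^2\le C\Delta_\e\|\phi_\e\|^2 .
\end{equation}
Thus the unit vectors of $K(S_\e)$ approach $K$ in norm, and by local elliptic regularity also in $C^1$ near $\G_0$. Hence $S_\e$ is admissible for small $\e$. The map $\phi_\e\mapsto\phi$ is injective by \eqref{gap}, so by minimality it is onto $K$.

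Let $\phi\in K$ be a unit vector, with $\phi_\e$, $e$ and $\rho$ as above. Let $T$ be the compact self-adjoint operator with $(Tw,w)=P(w)$. Testing the eigenvalue equation of $\phi_\e$ with $\phi-\rho$ gives
\[
\Delta_\e=\Lambda(S)\|\rho\|^2+(e,T\rho).
\]
The fields $\rho/\sqrt{\delta_\e}$ are bounded, and they tend weakly to zero by the density just noted. So $\|T\rho\|=o(\sqrt{\delta_\e})$. With \eqref{gap} we obtain first $\Delta_\e=O(\delta_\e)$ and then $\Lambda(S)\|\rho\|^2=\Delta_\e+o(\delta_\e)$. As $\Delta_\e$ does not depend on $\phi$, \eqref{cap} yields
\begin{equation}\label{pointwise}
u_1^2+|v_1|^2\le u_2^2+2|v_2|^2\quad\text{at }x_0,\qquad\text{for all unit vectors }\phi_1,\phi_2\in K .
\end{equation}

\emph{Step 3: a contradiction.} Fix a plane in $K$ with an orthonormal basis $\phi_1,\phi_2$. The functions $\sum u_iv_{i,r}$ and $\sum|v_i|^2$ do not depend on the basis. Choose it so that $u_2(x_0)=0$. Then \eqref{pointwise} gives, at $x_0$,
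\[
2\sqrt3\sum u_iv_{i,r}\le u_1^2+3|v_1|^2\le2\sum|v_i|^2 .
\]
The inequality between the outer terms therefore holds throughout $S$. Test the eigenvalue equation of $\phi_i$ with $v_i$, and use Lemma \ref{lem:cyl}(iii):
\[
\frac1{43}\sum\|v_i\|^2\le\Lambda(S)\sum\|v_i\|^2=\sum\int(R/r)^4u_iv_{i,r}\le\frac1{28\sqrt3}\sum\|v_i\|^2 .
\]
As $28\sqrt3>43$, this forces $v_i=0$, which contradicts $P(\phi_i)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vessel}]
Take $\oo=\oo(S)$ with $S$ from Lemma \ref{lem:simple}, and let $K(S)=\R\phi$, $\|\phi\|=1$. Multiply the field \eqref{Y} by an axisymmetric cut-off equal to $1$ near $\overline\oo$. Since $\phi$ is axisymmetric, a direct computation gives
\[
\md\phi\,Y+\md Y\,\phi=-\Lambda(S)^{-1}(R/r)^4(\phi_\theta e_r+\phi_re_\theta).
\]
So the equation $L\phi=0$ is exactly the eigenvalue equation of $\phi$. This proves (i).

The field $\phi$ solves a Stokes system with analytic coefficients and vanishes on the analytic surface $\G_0$. Hence it is analytic up to $\G_0$ \cite{Morrey}. As $\G_0$ is connected and $\p_n\phi\not\equiv0$ on it, $\p_n\phi(x_*)\neq0$ at some $x_*\in\G_0$ with $r>R$. There $n_r>0$, and the strict convexity of $S_0$ shows that $x\mapsto x\cdot n(x_*)$ attains its maximum on $\overline\oo$ only at $x_*$.
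\end{proof}

\subsection{Failure of the state derivative and of the minimax formula}

\begin{theorem}\label{thm:fail}
Let $\oo,Y,f,\phi$ be as in Theorem \ref{thm:vessel}, and put $\mu(V)=\int_\G|\p_n\phi|^2V_n$.
\begin{itemize}
\item[(i)] There are $g,y_d\in C_c^\infty(\R^3)^3$ such that, whenever $\mu(V)\ne0$, the state on $\oo_t$ is unique for small $|t|$ and
\[
J(\oo_t)-J(\oo)=(t\,\mu(V))^{1/3}+o(|t|^{1/3}).
\]
For these $V$ the Piola material derivative does not exist, even weakly.
\item[(ii)] There are $g,y_d\in C_c^\infty(\R^3)^3$ such that the state on $\oo$ is unique, adjoint states exist, and the right side of \eqref{GMZ} is zero for all of them and for all $V$. Nevertheless the function \eqref{j} satisfies
\[
\lim_{t\searrow0}\frac{j(t)-j(0)}t=-\max\{\mu(V),0\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $g=Y-b_\tau$ with $\tau=\p_n\phi$ in \eqref{ext}, so that $\ell=\mu$. Choose $y_d$ with $\int_\oo(Y-y_d)\cdot\phi=\beta^{1/3}$, and apply Theorem \ref{thm:cube} and Lemma \ref{lem:root}. By \eqref{root}, the difference quotients of $\Psi_t^{-1}y_t$ are unbounded.

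(ii) Take $g=Y$ and $y_d=Y-e$, where $e\in C_c^\infty(\oo)^3$ satisfies
\[
\int e\cdot\phi=0,\qquad\int e\cdot\zeta=\beta+\frac12\int|\phi|^2 .
\]
Such a field exists because $\phi$ and $\zeta$ are independent. The first condition makes the adjoint equation solvable. Since $Y-g\equiv0$ and $Y=y_d$ on $\G$, the right side of \eqref{GMZ} vanishes.

Now $Y$ is a state on every $\oo_t$. So $W(t,0)=0$ and $h(t,0)=0$ in \eqref{h}, and $\p_t\p_sh(0,0)=-\mu(V)$ by \eqref{had}. Hence
\[
W=-s^2\zeta+O(|s|^3+|ts|),\qquad h=s\big[\beta s^2-\mu(V)t+O(|s|^3+|ts|+t^2)\big].
\]
For small $t>0$, every small root $s\neq0$ has $\beta s^2=\mu(V)t+o(t)$. Such roots exist if $\mu(V)>0$, and they do not exist if $\mu(V)<0$. The state that belongs to a root $s$ has the cost
\[
\frac12\int_{\oo_t}|e+\Psi_t(s\phi+W)|^2=j(0)-\beta s^2+O(|s|^3+|ts|).
\]
By Lemma \ref{lem:compact} there are no other states, and the claim follows.
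\end{proof}

\section{Coupled vessels and arbitrarily small exponents}\label{sec5}

\begin{theorem}\label{thm:main}
Let $m\ge3$ be odd, let $\delta>0$, and let $g=0$. There exist a smooth bounded connected domain $\oo\subset\R^3$, fields $f,y_d\in C_c^\infty(\R^3)^3$ and a smooth function $\mathcal G\not\equiv0$ on $\G$ with the following properties.
\begin{itemize}
\item[(i)] There is exactly one state $y$ on $\oo$. It has order $m$, and $\cR(y)<1+\delta$.
\item[(ii)] If $\int_\G\mathcal GV_n\ne0$, then $\oo_t$ has exactly one state for small $|t|$, and
\[
J(\oo_t)-J(\oo)=\Big(t\int_\G\mathcal G\,V_n\Big)^{1/m}+o(|t|^{1/m}).
\]
\end{itemize}
\end{theorem}

The domain will be the vessel of Theorem \ref{thm:vessel} with small copies of it attached. Each vessel responds to the others through the inverse of a cubic. We first show that such responses can be combined to produce a single zero of order $m$.

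\subsection{A finite dimensional model}

Let $G$ be the inverse function of $q(s)=s+s^3$. For $A>0$ and $\xi\in\R^M$ put
\[
\mathcal H(x;\xi)=Ax^3-\sum_{j=1}^M\Big[G(x+\xi_j)-G(\xi_j)-G'(\xi_j)x-\tfrac12G''(\xi_j)x^2\Big].
\]

\begin{lemma}\label{lem:net}
For every odd $m\ge3$ there are $M\geq1$, $A>0$ and $\xi^*\in\R^M$ such that
\begin{itemize}
\item[(i)] $x^{-m}\mathcal H(x;\xi^*)$ extends to a positive continuous function on $\R$;
\item[(ii)] the map $\xi\mapsto(\p_x^k\mathcal H(0;\xi))_{3\le k\le m-1}$ is a submersion at $\xi^*$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\Theta=G'''$ and all its derivatives are smooth and $O(|x|^{-8/3})$ at infinity, and they have zero integral. If $m=3$, take $M=1$ and $A$ large. Let $m\ge5$. Two integrations by parts and the substitution $x=q(s)$ give, for $k\ne0$,
\[
\widehat\Theta(k)=-k^2\int_\R e^{-ik(s+s^3)}\,\mathrm ds=-2\pi k^2(3|k|)^{-1/3}\operatorname{Ai}\big(3^{-1/3}|k|^{2/3}\big).
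\]
This is nonzero, since the Airy function is positive on $(0,\infty)$.

Let $X$ be the Banach space of $C^{m-3}$ functions that tend to zero at infinity together with their derivatives up to that order. The convex cone generated by the translates of $\Theta$ is dense in $X$. Indeed, let $\nu\in X^*$ be nonnegative on this cone. As $\nu$ is a sum of derivatives of finite measures, the function $\xi\mapsto\nu(\Theta(\cdot+\xi))$ is continuous and integrable with zero integral. Being nonnegative, it vanishes. Taking Fourier transforms gives $\nu=0$, and the Hahn--Banach theorem applies.

For $e\in X$ let $\mathcal Je=(e(0),\dots,e^{(m-4)}(0))\in\R^{m-3}$. The vectors $\mathcal J\Theta'(\cdot+\xi)$, $\xi\in\R$, span $\R^{m-3}$. Otherwise $\Theta'$ would solve a nontrivial homogeneous linear differential equation with constant coefficients, which the formula for $\widehat\Theta$ excludes. Fix nodes $\xi_1,\dots,\xi_{m-3}$ that give a basis. Let $\mathcal K$ be the set of finite sums $e=\sum c_j\Theta(\cdot+\xi_j)$ that include these nodes and have all $c_j>0$. It is convex and dense in $X$.

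Choose a smooth odd function $h_*$, positive for $x>0$, equal to $x^m$ near $0$ and to $x^3$ for large $|x|$. Put $e_*=6-h_*'''\in X$. Every ball about $e_*$ contains some $e\in\mathcal K$ with $\mathcal Je=\mathcal Je_*$. To see this, take points of the open ball whose images under $\mathcal J$ span a simplex with $\mathcal Je_*$ in its interior, move them slightly into $\mathcal K$, and form a convex combination. Next replace the $c_j$ by nearby rationals, and restore $\mathcal Je=\mathcal Je_*$ by moving $\xi_1,\dots,\xi_{m-3}$, using the implicit function theorem.

Let $A$ be a common denominator of the $c_j$, and let $\xi^*$ list each node $Ac_j$ times. Then (ii) holds. The function $A^{-1}\mathcal H(\cdot\,;\xi^*)-h_*$ has third derivative $e_*-e$, and its derivatives of order less than $m$ vanish at $0$. So its modulus is at most $\|e-e_*\|_X\min(|x|^3,|x|^m)$. Since $|h_*(x)|\ge c\min(|x|^3,|x|^m)$, (i) holds once $\|e-e_*\|_X<c$.
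\end{proof}

\subsection{Joining the vessels}

Fix $M,A,\xi^*$ from Lemma \ref{lem:net}. Denote the vessel, the state and the unit mode of Theorem \ref{thm:vessel} by $U_0,Y_0,\phi_0$. Let $x_1,\dots,x_M$ be the images of $x_*$ under the rotations by multiples of $2\pi/M$. Let $x_0$ be one more point of the same circle, and put $\tau_j=\p_n\phi_0(x_j)\ne0$.

For $1\le j\le M$, let $U_j$ be the image of $U_0$ under $x\mapsto x_j-\vartheta(x-x_j)$. We fix $\vartheta>0$ so small that the sets $\overline{U_j}$ are disjoint and do not contain $x_0$. By Theorem \ref{thm:vessel}(ii), $U_j$ touches $U_0$ only at $x_j$. Writing $x'=x_j-(x-x_j)/\vartheta$, put
\[
Y_j(x)=-\vartheta^{-1}Y_0(x'),\qquad\phi_j(x)=\vartheta^{-1/2}\phi_0(x').
\]
By scale invariance, $Y_j$ is a critical state on $U_j$ with unit mode $\phi_j$. The outer normal derivative of $\phi_j$ at $x_j$ is $\varkappa\tau_j$, where $\varkappa=\vartheta^{-3/2}$. Let $\zeta_i,\beta_i$ be given by Theorem \ref{thm:cube} on $U_i$; then $\beta_1=\dots=\beta_M$. We regard $Y_i,\phi_i,\zeta_i$ as zero outside $U_i$. The index $i$ runs over $0,\dots,M$, and $j$ over $1,\dots,M$.

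For small $\e>0$ let $\mathcal B_j$ be the ball of radius $\e$ about $x_j$. Choose a smooth connected domain $\oo^\e$, invariant under the rotation by $2\pi/M$, such that
\[
\bigcup U_i\cup\bigcup\{|x-x_j|<\e/2\}\ \subset\ \oo^\e\ \subset\ \bigcup U_i\cup\bigcup\mathcal B_j .
\]
It is obtained by filling the gap near each $x_j$ and rounding the rim.

Put $H_\e=H(\oo^\e)$ and $H_0=\bigoplus H(U_i)\subset H_\e$. Weak limits of bounded families in $H_\e$, as $\e\to0$, have zero trace on each $\p U_i$, so they lie in $H_0$. On $H_\e$ we consider
\[
L_0=I+2B\big(\textstyle\sum Y_i,\cdot\big),
\]
and we let $K$ be the span of the orthonormal fields $\phi_i$. Constants below do not depend on $\e$, and limits refer to $\e\to0$.

\begin{lemma}\label{lem:ports}
There are numbers $\eta=\eta(\e)\asymp\e^{3/2}$ and unit vectors $e_j\in H_\e$ with the following properties.
\begin{itemize}
\item[(i)] $e_j\perp H_0$, $e_j\to0$ in $L^4$, and $(e_j,e_{j'})\to0$ for $j\ne j'$.
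\item[(ii)] Put $k_0=\sum e_j$ and $k_j=\varkappa e_j$. Both $L_0\phi_i$ and $L_0^*\phi_i$ are orthogonal to $H_0$ and equal $\eta k_i+o(\eta)$ in norm.
\item[(iii)] $(L_0z,z)\ge c\|z\|^2$ for all $z\in H_\e$ with $z\perp K$, if $\e$ is small.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\Sigma_j=\p U_0\cap\mathcal B_j$ and $\Sigma_j'=\p U_j\cap\mathcal B_j$. A field $\varphi\in H_\e$ vanishes on the rest of $\bigcup\p U_i$. Its flux through $\Sigma_j'$ and through $\Sigma_j$ is zero, by the divergence theorem in $U_j$ and in $\mathcal B_j\setminus(U_0\cup U_j)$. We also have
\begin{equation}\label{trace}
\int_{\Sigma_j\cup\Sigma_j'}|\varphi|\le C\e^{3/2}\|\varphi\|,\qquad\Big|\int_{\Sigma_j}\varphi-\int_{\Sigma_j'}\varphi\Big|\le C\e^2\|\varphi\|.
\end{equation}
The first bound follows from the trace embedding $H^1(U_i)\subset L^4(\p U_i)$. For the second, write the two boundaries as graphs over the disc of radius $\e$ in their common tangent plane. Their area elements are $1+O(\e^2)$ and the volume between them is $O(\e^4)$. We then integrate $\md\varphi$ across the gap and use the Cauchy--Schwarz inequality.

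Define $\eta>0$ and the unit vectors $e_j$ by
\[
\eta\,(e_j,\varphi)=\int_{\Sigma_j}\tau_j\cdot\varphi,\qquad\varphi\in H_\e .
\]
By symmetry $\eta$ does not depend on $j$, and $\eta\le C\e^{3/2}$ by \eqref{trace}. For the reverse bound test with $\varphi_1((x-x_j)/\e)$. Here $\varphi_1$ is a solenoidal test field in the ball of radius $\frac12$ such that $\tau_j\cdot\varphi_1$ has nonzero integral over the plane $n(x_j)^\perp$.

(i) Clearly $e_j\perp H_0$. So $e_j$ tends to zero weakly, and hence in $L^4$. Fix a cut-off $\chi$ equal to $1$ near $x_j$ and to $0$ near the other contact points. For $\varphi\in H_\e$, the function $\nabla\chi\cdot\varphi$ has zero mean on each $U_i$, because the fluxes vanish. By solving the divergence equation in each $U_i$ \cite[Section III.3]{Galdi}, we obtain $E\varphi\in H_\e$ such that $E\varphi-\chi\varphi$ lies in $\bigoplus H^1_0(U_i)^3$ and has norm at most $C\|\varphi\|_{L^2}$. Then
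\[
(e_j,Ee_{j'})=(e_j,e_{j'}),\qquad(e_{j'},Ee_j)=0 .
\]
Both left sides equal $\int\chi\,\md e_j:\md e_{j'}+o(1)$, which proves (i).

(ii) Integrate by parts in $U_i$, where $\phi_i$ solves both the linearized equation and its adjoint. We find that $(L_0\phi_i,\varphi)$ and $(L_0^*\phi_i,\varphi)$ both have the form
\[
\int_{\p U_i}(\p_n\phi_i-\pi n)\cdot\varphi ,
\]
with smooth pressures $\pi$ independent of $\e$. On each opening we may subtract $\pi(x_j)$ from $\pi$, since the flux is zero. The bracket is then $\tau_j+O(\e)$ on $\Sigma_j$ and $\varkappa\tau_j+O(\e)$ on $\Sigma_j'$. Now (ii) follows from \eqref{trace}, with error $O(\e^2)=o(\eta)$.

(iii) Let unit vectors $z_\e\perp K$ converge weakly to $z$ along a sequence. Then $z\in H_0$, $z\perp K$, and $(L_0z_\e,z_\e)\to1-\|z\|^2+(L_0z,z)$. This limit is positive because each $Y_i$ is critical. So (iii) follows by contradiction.
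\end{proof}

\subsection{Reduction of the state equation}

For $s,a\in\R^{M+1}$ write $\phi(s)=\sum s_i\phi_i$ and $Y(a)=\sum a_iY_i$. Let $\tau=\chi_0\p_n\phi_0$, where $\chi_0\ge0$ is a cut-off on $\p U_0$ with $\chi_0(x_0)=1$. We take the fields $u_\tau,b_\tau$ of \eqref{ext} with support in a small ball about $x_0$, away from the $U_j$.

Smooth solenoidal fields tangent to the boundary are limits in $L^4$ of solenoidal test fields \cite[Section III.2]{Galdi}. So we can choose solenoidal fields $y^\e,Y_i^\e,\phi_i^\e\in C_c^\infty(\bigcup U_i)^3$ that approximate $\sum Y_i-b_\tau$, $Y_i$ and $\phi_i$ within $\eta^3$ in $L^4(\bigcup U_i)$. For parameters $(a,c)$ in a bounded subset of $\R^{M+1}\times\R^{M+1}$, put
\[
y=b_\tau+y^\e+\sum(\eta c_i\phi_i^\e+\eta^2a_iY_i^\e),\qquad f=-\Delta y+\md y\,y .
\]
Then $y,f\in C_c^\infty(\R^3)^3$, and $y$ is a state on $\oo^\e$ for $g=0$. Moreover $\p_ny=\tau$ on $\p\oo^\e$, and
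\begin{equation}\label{base}
y-\sum Y_i=\eta\phi(c)+\eta^2Y(a)+O(\eta^3)\quad\text{in }L^4(\oo^\e).
\end{equation}
From now on $F,L,Q$ belong to this state.

\begin{lemma}\label{lem:red}
For small $\e$ the following statements hold, uniformly in $(a,c)$.
\begin{itemize}
\item[(i)] $\cR(y)\le1+C\eta^2$. If $Q(k+z)=0$ with $k\in K$ and $z\perp K$, then $\|z\|\le C\eta\|k\|$.
\item[(ii)] Every zero of $F$ has the form $\eta\phi(s)+\eta^2z$, with $z\perp K$ and $|s|+\|z\|\le C_0$.
\item[(iii)] For $s$ in a fixed bounded set, each sufficiently large fixed ball of $K^\perp$ contains exactly one $z=z_\e(s,a,c)$ with $F(\eta\phi(s)+\eta^2z)\in K$. Write this value of $F$ as $\eta^3\sum\Phi_i^\e\phi_i$. Then $\Phi^\e$ converges, with all derivatives in $(s,a,c)$, to the map $\Phi$ given by
\begin{equation}\label{limit}
\Phi_0=p_0(s_0)-\varkappa\sum s_j,\qquad\Phi_j=p_j(s_j)-\varkappa s_0 .
\end{equation}
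Here $p_i(s)=\beta_is^3+3\beta_ic_is^2+(2\beta_ic_i^2-a_i-d_i)s$, with $d_0=M$ and $d_j=\varkappa^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The vessels are disjoint, so \eqref{skew} gives $B(K,K)\perp K$. Together with \eqref{base} and Lemma \ref{lem:ports}(ii),(iii), this yields
\[
Q(k+z)\ge c'\|z\|^2-C\eta\|k\|\|z\|-C\eta^2\|k\|^2\ge\tfrac12c'\|z\|^2-C'\eta^2\|k\|^2
\]
for some $c'>0$. Both assertions follow.

(ii) If $F(k+z)=0$, then $Q(k+z)=0$, so $\|z\|\le C\eta\|k\|$. Since $\|Lk\|\le C\eta\|k\|$, the equation gives
\[
\|B(k,k)\|\le C\eta(\|k\|+\|k\|^2).
\]
On the other hand $\|B(k,k)\|\ge c'\|k\|^2$, as we see by projecting on each $H(U_i)$ and using Theorem \ref{thm:cube}(i). Hence $\|k\|\le C\eta$. No bound on the zero was assumed here.

(iii) Put $\sigma_i=2c_is_i+s_i^2$. For bounded $s$ and $z$,
\begin{multline}\label{expand}
\eta^{-2}F(\eta\phi(s)+\eta^2z)=L_0z+\eta^{-1}L_0\phi(s)+\sum\sigma_iB(\phi_i,\phi_i)\\
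+2\eta\big[B(Y(a),\phi(s))+B(\phi(c+s),z)\big]+O(\eta^2).
\end{multline}
The remainder is a polynomial in $(s,a,c,z)$ with coefficients $O(\eta^2)$. The second and third terms on the right are bounded and orthogonal to $K$. The compression of $L_0$ to $K^\perp$ has a uniformly bounded inverse, by Lemma \ref{lem:ports}(iii). So the contraction principle gives $z_\e$. It applies also to bounded complex $(s,a,c)$, and $z_\e$ is holomorphic in them.

We have $L_0k_i=k_i+o(1)$, because $k_i\to0$ in $L^4$. The vector $L_0\zeta_i-B(\phi_i,\phi_i)$ represents on $H_\e$ a fixed bounded functional on $H^1(\R^3)^3$ that vanishes on $H_0$. It tends to zero in norm, since weak limits from $H_\e$ lie in $H_0$. Therefore
\[
z_\e=-\sum s_ik_i-\sum\sigma_i\zeta_i+o(1).
\]
Now take the scalar product of \eqref{expand} with $\phi_i$ and divide by $\eta$:
\[
\Phi_i^\e=(z_\e,\eta^{-1}L_0^*\phi_i)+2a_is_i(B(Y_i,\phi_i),\phi_i)+2(c_i+s_i)(B(\phi_i,z_\e),\phi_i)+O(\eta).
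\]
Here $2(B(Y_i,\phi_i),\phi_i)=-1$. By Lemma \ref{lem:ports} and \eqref{beta},
\[
\Phi_i^\e=-\sum_{i'}(k_{i'},k_i)s_{i'}-a_is_i+\beta_i(c_i+s_i)\sigma_i+o(1).
\]
Finally $(k_0,k_0)\to M$, $(k_0,k_j)\to\varkappa$ and $(k_j,k_{j'})\to\varkappa^2\delta_{jj'}$, which gives \eqref{limit}. The convergence is uniform on bounded complex sets, so the derivatives converge as well.
\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the limit system.} Through $(a_i,c_i)$ we can prescribe the linear and quadratic coefficients of $p_i$. Let $\lambda>0$ satisfy $\beta_0\beta_1^3\lambda^8=A\varkappa^4$. For $\xi$ near $\xi^*$ we choose
\[
p_j(s)=\beta_1\lambda^3\big[q\big(s/\lambda+G(\xi_j)\big)-\xi_j\big].
\]
This cubic has leading coefficient $\beta_1$, vanishes at $0$, and satisfies $p_j'\ge\beta_1\lambda^2$. Put $s_0=\beta_1\lambda^3x/\varkappa$. The equations $\Phi_j=0$ then give $s_j=\lambda[G(x+\xi_j)-G(\xi_j)]$. Substituting into $\Phi_0$, we obtain
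\begin{equation}\label{scalar}
\Phi_0=\varkappa\lambda\big[\mathcal H(x;\xi)+\nu_1x+\nu_2x^2\big],
\end{equation}
where $\nu\in\R^2$ can be prescribed through $p_0$. We regard $(a,c)$ as a smooth function of $(\xi,\nu)$ in a compact neighbourhood of $(\xi^*,0)$. This fixes $C_0$. By Lemma \ref{lem:net}, the $x$-derivatives of \eqref{scalar} of orders $1,\dots,m-1$ at $x=0$ define a map of $(\xi,\nu)$ that vanishes at $(\xi^*,0)$ and is a submersion there.

\emph{Step 2: uniqueness.} Let $|s_0|\le C_0$, and let $(s_1,\dots,s_M)$ range over a large fixed ball, of radius greater than $C_0$. For small $\e$, the map $(\Phi_1^\e,\dots,\Phi_M^\e)$ is strongly monotone on this ball and points outwards on its boundary. So it has exactly one zero there. This zero is $0$ for $s_0=0$, and it converges with all derivatives to the zero found in Step 1. Substituting it into $\Phi_0^\e$ gives a function $h_\e(x;\xi,\nu)$ that vanishes at $x=0$ and converges with all derivatives to \eqref{scalar}.

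By the submersion property there are parameters $(\xi_\e,\nu_\e)\to(\xi^*,0)$ for which the derivatives of $h_\e$ of orders $1,\dots,m-1$ also vanish at $x=0$. We fix them. By Taylor's formula, $x^{-m}h_\e$ converges uniformly for $|s_0|\le C_0$ to the positive function $\varkappa\lambda x^{-m}\mathcal H(x;\xi^*)$. So $x=0$ is the only root for small $\e$. By Lemma \ref{lem:red}, $y$ is then the only state on $\oo^\e$, and $\cR(y)<1+\delta$.

\emph{Step 3: the order.} The two eliminations produce a smooth curve $w(x)$ with $w(0)=0$, $\phi:=w'(0)\ne0$ and
\[
F(w(x))=\eta^3h_\e(x)\phi_0 .
\]
Both eliminations are nondegenerate, so $w\mapsto\big(Lw-(Lw,\phi_0)\phi_0,\,(w,\phi_0)\big)$ is an isomorphism of $H_\e$ onto $\phi_0^\perp\times\R$. Since $L\phi=0$, it follows that $\ker L=\R\phi$ and that $\phi_0$ spans a complement of the range of $L$. So $\ker L^*=\R\psi$, where we can take $(\psi,\phi_0)=1$. Thus $y$ has order $m$, with $\beta=\eta^3h_\e^{(m)}(0)/m!$.

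\emph{Step 4: the boundary density.} We show that $\mathcal G:=\p_ny\cdot\p_n\psi=\tau\cdot\p_n\psi$ is not identically zero. Write $\psi=\phi(\gamma)+z$, with $\gamma_0=1$ and $z\perp K$. Differentiate the identity $F(\eta\phi(s)+\eta^2z_\e)=\eta^3\sum\Phi_i^\e\phi_i$ in $s_j$ at $s=0$, and pair the result with $\psi$. This gives
\[
\sum_i\gamma_i\,\p_{s_j}\Phi_i^\e(0)=0,\qquad j=1,\dots,M.
\]
The block with $i\ge1$ has a uniformly bounded inverse, so $\gamma$ is bounded. Since $Q(\psi)=0$, Lemma \ref{lem:red}(i) gives $\|z\|\le C\eta$. Hence $\psi\to\phi_0$ in $H^1(U_0)$.

The field $\psi$ solves $-\Delta\psi-(\md\psi+\md\psi^T)y+\nabla\pi=0$ for some pressure $\pi$. Multiplying by $u_\tau$, we get
\[
\int_{\p\oo^\e}\mathcal G=\int_{U_0}\big[\md\psi:\md u_\tau-(\md\psi+\md\psi^T)y\cdot u_\tau\big].
\]
By \eqref{base}, the right side converges to the same expression with $\phi_0,Y_0$ in place of $\psi,y$. That expression equals $\int_{\p U_0}\chi_0|\p_n\phi_0|^2>0$. So $\mathcal G\not\equiv0$ for small $\e$.

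Fix such an $\e$, put $\oo=\oo^\e$, and choose $y_d$ with $\int_\oo(y-y_d)\cdot\phi=\beta^{1/m}$. Assertion (ii) now follows from Lemma \ref{lem:root}.
\end{proof}

Theorem \ref{thm:main} and Remark \ref{rem:loj} together show what uniqueness gives in three dimensions. Each unique flow satisfies a H\"older estimate under deformations of its domain, but the exponent has no positive lower bound, however close $\cR$ is to one. Three questions are not settled here: whether such examples exist in the plane, whether one fixed domain can serve for all $m$ and $\delta$, and whether the exponent $1/3$ persists at $\cR=1$ when there are several critical modes.

\end{document}
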